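\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\PI}{\mathrm{PI}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Enl}[1]{\textup{\textsc{Enlargement-to-Increase-}}$#1$}
\newcommand{\SIS}{\textup{\textsc{Succinct-IS}}$_b$}
\newcommand{\onlyif}{\smallskip\noindent\textit{Only if:}\quad}
\newcommand{\ifpart}{\smallskip\noindent\textit{If:}\quad}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}\ }
\newcommand{\EP}[3]{\begin{center}\small
\begin{tabularx}{0.92\textwidth}{@{}lX@{}}\toprule
\multicolumn{2}{c}{#1}\\\midrule
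\textbf{Given:}&#2\\ \textbf{Question:}&#3\\\bottomrule
\end{tabularx}\end{center}}

\title{Control by Adding Players of Arbitrary Integer Weights to Increase the Shapley--Shubik or the Penrose--Banzhaf Index Under Qualified Majority Is Complete for NEXP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A member of a weighted voting body may gain power when others are admitted. This is known as the paradox of new members. If the newcomers must be picked from a given list, deciding whether a given player can be made to gain is $\NP^{\PP}$-complete, as shown by Kaczmarek and Rothe. We determine the complexity when there is no list: any number of newcomers with any positive integer weights may join a game whose weights are given in binary.

For the Shapley--Shubik index, the problem is $\NEXP$-complete, both when the quota stays fixed and when it is kept at any fixed rational fraction $\theta\in[\frac12,1)$ of the total weight. For the probabilistic Penrose--Banzhaf index, it is $\NEXP$-complete for every rational $\theta\in(\frac12,1)$. For this index with a fixed quota or with $\theta=\frac12$, one newcomer suffices whenever a gain is possible, and the problem is $\NP^{\PP}$-complete. Thus, without any complexity assumption, the $\NEXP$-complete cases lie outside $\NP$ and require time $2^{n^{\Omega(1)}}$ on inputs of length~$n$. In these cases there are also games in which a player can gain, but only if $2^{n^{\Omega(1)}}$ newcomers of pairwise distinct weights are admitted.
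\end{abstract}

\section{Introduction}

Councils of states and assemblies of shareholders are commonly modeled as weighted voting games (WVGs). Each player has a weight, and a proposal passes if the weight of its supporters reaches a quota. A player's influence need not be proportional to its weight, so it is measured by a power index. We consider the \emph{Shapley--Shubik index}~\cite{ss} and the \emph{probabilistic Penrose--Banzhaf index}~\cite{ds}.

Such bodies grow, and one would expect growth to dilute the power of the old members. Brams and Affuso~\cite{ba} observed that it can do the opposite. For example, take three players of weights $3,2,2$ with quota~$4$, and admit a fourth player of weight~$1$. The Shapley--Shubik index of the first player rises from $\frac13$ to $\frac5{12}$, and its Penrose--Banzhaf index rises from $\frac12$ to $\frac58$. This \emph{paradox of new members} has been examined both axiomatically~\cite{koczy} and in the laboratory~\cite{msz}. It gives old members a strategic reason to promote or to oppose an enlargement.

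A line of research asks whether computational hardness protects WVGs against such strategic behavior. It covers changes of the quota~\cite{zfbe,zse}, merging and splitting of players~\cite{abep,rr14}, and control by adding or deleting players, which was introduced by Rey and Rothe~\cite{rr18}. Kaczmarek and Rothe~\cite{kr24} proved that control by adding players is $\NP^{\PP}$-complete for both indices, and they later obtained $\NP^{\PP}$-completeness results for deleting players~\cite{kr25}. They also proposed a model in which the quota remains a fixed fraction of the total weight~\cite{krquota}, and in~\cite{kr24} they name control in that model as a topic for future work.

In these papers, the players that can be added are listed in the input. That is appropriate when the applicants and their weights are known. However, weights are often negotiated on accession, and whoever drafts the rules of a growing body does not know who will apply later. The question then concerns the game alone: \emph{Is there any enlargement at all from which a given player gains?} A negative answer guarantees that the paradox can never occur for this player. We are not aware of earlier work on the complexity of this question. We settle it for both indices, for a fixed quota and for every rational majority threshold short of unanimity. Weights are positive integers and are written in binary. Table~\ref{tab:results} shows the results.

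\begin{table}[ht]
\centering
\caption{Complexity of deciding whether some enlargement increases a given player's power. The last row holds for each fixed rational $\theta$.}
\label{tab:results}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Quota rule & Penrose--Banzhaf & Shapley--Shubik\\
\midrule
fixed quota & $\NP^{\PP}$-complete (Thm.~\ref{thm:one}) & $\NEXP$-complete (Thm.~\ref{thm:ssi})\\
simple majority, $\theta=\frac12$ & $\NP^{\PP}$-complete (Thm.~\ref{thm:one}) & $\NEXP$-complete (Thm.~\ref{thm:ssi})\\
qualified majority, $\frac12<\theta<1$ & $\NEXP$-complete (Thm.~\ref{thm:pbi}) & $\NEXP$-complete (Thm.~\ref{thm:ssi})\\
\bottomrule
\end{tabular}
\end{table}

The protection offered by $\NP^{\PP}$-hardness is conditional, as it would vanish if $\mathrm{P}=\mathrm{PSPACE}$. Hardness for $\NEXP$ (nondeterministic exponential time) yields unconditional lower bounds. Our proofs also show that the smallest enlargement from which a player gains can be exponentially large (Corollary~\ref{cor}). Finally, the classification distinguishes the two indices, which have the same complexity in the list model. For the Penrose--Banzhaf index it also distinguishes simple majority from every qualified majority, however close to one half.

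The main difficulty is that a reduction has no say in which players are added. The old game alone, which has polynomial size, must force exponentially many newcomers to encode a solution. We achieve this by programming how the distinguished player's power depends on the quota over an exponentially long range, and then showing that no enlargement that leaves this range is profitable. As in~\cite{fh,kr24}, we encode computations by subset sums and control the sizes of the relevant coalitions in order to handle the Shapley--Shubik index.

Section~\ref{sec:prelim} defines the problem and collects the known facts that we use. Section~\ref{sec:tools} develops the encodings, and Section~\ref{sec:results} proves the classification.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A \emph{weighted voting game} $\G=(w_1,\dots,w_n;q)$ has players $N=\{1,\dots,n\}$ with positive integer weights $w_i$ and an integer quota $q$ with $1\le q\le w_N$, where $w_C=\sum_{i\in C}w_i$. A player $p$ is \emph{pivotal} for $C\subseteq N\setminus\{p\}$ if $q-w_p\le w_C<q$.
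\end{definition}

Players of weight zero affect neither index, so we omit them. We write $\Pr_x$ and $\Ex_x$ for probability and expectation over a random coalition that contains each available player independently with probability~$x$.

\begin{definition}
The \emph{profile} of $p$ in $\G$ is given by
\[
g_x(t)=\Pr\nolimits_x[\,q-w_p\le w_C+t<q\,]\qquad(x\in[0,1],\ t\in\mathbb Z),
\]
where $C\subseteq N\setminus\{p\}$. We abbreviate $g=g_{1/2}$. The \emph{probabilistic Penrose--Banzhaf index} and the \emph{Shapley--Shubik index} of $p$ are
\[
\beta(\G,p)=g(0)\qquad\text{and}\qquad\varphi(\G,p)=\int_0^1g_x(0)\,dx .
\]
\end{definition}

The integral formula is due to Owen~\cite{owen}. Equivalently, $\varphi(\G,p)$ is the probability that $p$ is pivotal for its predecessors in a uniformly random order of the players.

An \emph{enlargement} is a finite set $M$ of new players with positive integer weights. We always write $m=|M|$ and $W=w_M$. The enlarged game $\G_{\cup M}$ depends on the quota rule. Under the \emph{fixed-quota rule}, its quota is still~$q$. Under \emph{$\theta$-majority}, where $\theta\in[\frac12,1)$ is a rational constant, $\G$ has quota $\lceil\theta w_N\rceil$ and $\G_{\cup M}$ has quota $\lceil\theta(w_N+W)\rceil$. For each of these rules and for $\PI\in\{\beta,\varphi\}$, we study the following problem.

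\EP{\Enl{\PI}}{A WVG $\G$, with all numbers in binary, and a player $p$ of $\G$.}{Is there an enlargement $M$ with $\PI(\G_{\cup M},p)>\PI(\G,p)$?}

We call such an enlargement \emph{successful}. If $M$ raises the quota by $\Delta$, the \emph{position} of $S\subseteq M$ is $t(S)=w_S-\Delta$. Conditioning on the set $S$ of newcomers in a random coalition gives
\begin{equation}\label{eq:avg}
\beta(\G_{\cup M},p)=\Ex_{1/2}\,g(t(S)),\qquad
\varphi(\G_{\cup M},p)=\int_0^1\Ex_x\,g_x(t(S))\,dx .
\end{equation}

For the lower bounds we put all rules into one form. Let $\eta=0$ for the fixed-quota rule and $\eta=1-\theta$ for $\theta$-majority. Write $\eta=r/b$ in lowest terms, with $b=1$ if $\eta=0$. Call a game \emph{$\eta$-balanced} if
\[
w_N=2q-1\quad\text{for }\eta\in\{0,\tfrac12\},\qquad\qquad q=\eta w_N+1\quad\text{for }0<\eta<\tfrac12 .
\]
It suffices to prove hardness for $\eta$-balanced games under the rule
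\begin{equation}\label{eq:rule}
\Delta=\lfloor\eta W\rfloor .
\end{equation}
For $\eta\in\{0,\frac12\}$, this is exactly the given rule. For $0<\eta<\frac12$, we pass to \emph{dual} games, in which the quota $q$ is replaced by $w_N+1-q$. Dualizing preserves both indices, since it replaces each coalition for which $p$ is pivotal by its complement in $N\setminus\{p\}$. The dual of an $\eta$-balanced game has quota $\theta w_N$. The dual of its enlargement under~\eqref{eq:rule} has quota $\theta w_N+\lceil\theta W\rceil$, as $\theta$-majority requires. Note that under~\eqref{eq:rule},
\begin{equation}\label{eq:top}
t(M)=\lceil(1-\eta)W\rceil\qquad\text{and}\qquad |t(S)|\le t(M)\le W\le2t(M)\quad\text{for all }S\subseteq M .
\end{equation}

We will use three known bounds.

\begin{lemma}\label{lem:bounds}
\begin{enumerate}
\item[(a)] If $j$ players of a WVG $\G$, including $p$, have weight at least $w_p$, then $\varphi(\G,p)\le1/j$.
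\item[(b)] If $\G$ has $n$ players, then $\varphi(\G,p)\le w_p/n$.
\item[(c)] If $j\ge1$ players of $M$ have weight greater than $y\ge0$, then $\Pr_{1/2}[w_S\in I]\le1/\sqrt j$ for every closed interval $I$ of length~$y$, where $S\subseteq M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Shapley--Shubik indices sum to one and are monotone in the weights, which gives~(a). For~(b), fix the order of the other players. Its prefixes have distinct integer weights, so $p$ is pivotal in at most $w_p$ of its $n$ possible places. Part~(c) is Erd\H{o}s's bound $\binom{j}{\lfloor j/2\rfloor}2^{-j}$ for the Littlewood--Offord problem~\cite{erdos}.
\end{proof}

Hardness refers to polynomial-time many-one reductions. The problem \textsc{E-MajSAT} asks, given a boolean formula $\psi(y,z)$ on two nonempty lists of variables, whether for some assignment to $y$ more than half of the assignments to $z$ satisfy~$\psi$. It is $\NP^{\PP}$-complete~\cite{lgm}. Our other source of hardness is the following problem, in which $\alpha(\Gamma)$ denotes the size of a largest independent set of~$\Gamma$.

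\EP{\SIS}{A circuit that computes the adjacency relation of a graph $\Gamma$ on $\{0,\dots,\nu-1\}$, and an integer $k$ with $1\le k\le\nu$. Both $\nu$ and $k$ are in binary. It is promised that $3b$ divides $k$ and $\alpha(\Gamma)$.}{Is $\alpha(\Gamma)\ge k$?}

This problem is $\NEXP$-hard for every fixed~$b$. Indeed, 3-colorability of graphs given by circuits is $\NEXP$-complete~\cite{py}. A graph with $\nu_0$ vertices is 3-colorable if and only if its Cartesian product with a triangle has an independent set of size~$\nu_0$. Let $\Gamma$ consist of $3b$ disjoint copies of this product, and let $k=3b\nu_0$.

\section{Transforming Circuits and Succinct Graphs to Weights}\label{sec:tools}

We first construct weights for the old players. A function $f\colon\{0,\dots,T\}\to\mathbb N$ is \emph{given by a circuit} if $f(t)$ is the number of strings $y$ for which a given boolean circuit accepts $(t,y)$. Polynomial-time computable functions with values in binary can be given in this way: accept if $y<f(t)$. We put $f(t)=0$ for integers $t$ outside $\{0,\dots,T\}$. The first lemma adapts the usual digit-by-digit reduction to \textsc{SubsetSum}, so that one list of weights serves a whole range of targets.

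\begin{lemma}\label{lem:count}
Let $f_0,f_1\colon\{0,\dots,T\}\to\mathbb N$ be given by circuits, and let $T'\ge0$ be given in binary. Let $s$, given in unary, be at least a suitable fixed polynomial in the size of the circuits. In polynomial time we can construct a set $V$ of $2s+1$ players and an integer $c$ with $0\le c\le w_V$ such that, for all $|t|\le T'$, the subsets of $V$ of weight $c-t$ consist of exactly $f_0(t)$ sets of size $s$ and $f_1(t)$ sets of size $s+1$.
\end{lemma}

\begin{proof}
Build one circuit of NAND gates whose inputs are the bits $t_0,\dots,t_{\lambda-1}$ of a number $t$ (where $2^\lambda>T$), a bit $e$, and a string $y$, and which accepts exactly $f_e(t)$ strings~$y$. We describe it by linear equations in 0/1 variables.

Take a variable for each input and each gate. For a gate $z$ with inputs $u$ and $v$, take a further variable $z'$ and the equation $u+v+2z+z'=3$. This equation forces $z=\mathrm{NAND}(u,v)$ and determines~$z'$. Require the output variable to equal~$1$. Add variables that are required to equal $0$ until there are $s$ variables. For each of these $s$ variables $u$, add a variable $\bar u$ and the equation $u+\bar u=1$. Add one last variable $e'$ and the equation $e'+\bar e=1$. Number these equations $1,2,\dots$, and let equation~$0$ be
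\[
\sum_{i<\lambda}2^i\,\bar t_i=2^\lambda-1-t ,
\]
where $t$ is now an integer parameter. For every integer $t$, the solutions of the system are $f_0(t)$ assignments with $s$ ones and $f_1(t)$ assignments with $s+1$ ones.

Let $Q=2^\lambda+T'+4$. Multiply equation $j$ by $Q^j$ and add all equations. The result has the form $\sum_uw_uu=c-t$ with positive integers $w_u$ and $0\le c\le\sum_uw_u$. These $w_u$ are the weights of~$V$. For $|t|\le T'$ and any assignment, the two sides of each original equation differ by less than~$Q$. Reducing successively modulo $Q,Q^2,\dots$ therefore shows that the summed equation is equivalent to the system.
\end{proof}

Next we move the target to half of the total weight, as in Karp's reduction to \textsc{Partition}~\cite{karp}.

\begin{lemma}\label{lem:center}
Let $0\le c\le w_V$ and $T'\ge0$. Obtain $U$ from $V$ by adding a player $u$ of weight $T'+1+w_V-c$ and a player $u'$ of weight $T'+1+c$. Then $L=w_U$ is even. For $|t|\le T'$, the subsets of $U$ of weight $L/2-t$ are the sets $\{u\}\cup C$ with $C\subseteq V$ and $w_C=c-t$, and the sets $U\setminus(\{u\}\cup C)$ with $C\subseteq V$ and $w_C=c+t$.
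\end{lemma}

\begin{proof}
We have $L/2=w_V+T'+1$. A set of weight $L/2-t$ and its complement both weigh more than $w_V$, so each contains exactly one of $u$ and~$u'$. Subtract $w_u$ from the weight of the one that contains~$u$.
\end{proof}

We can now prescribe a Penrose--Banzhaf profile on a long interval. Since newcomers can reach any position, we also need a bound outside this interval.

\begin{lemma}\label{lem:profile}
Given $T,\Lambda\ge1$ in binary and $f\colon\{0,\dots,T\}\to\{0,\dots,\Lambda\}$ by a circuit, we can construct in polynomial time a WVG with $w_N=2q-1>T$ and a player $p$ whose profile satisfies, for some $\varepsilon>0$,
\[
g(t)=\tfrac12-\varepsilon f(|t|)\quad\text{if }|t|\le T,\qquad\qquad g(t)\le\tfrac12-\varepsilon\Lambda\quad\text{if }|t|>T .
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be least with $2^\lambda\ge2\Lambda$, and let $T_1=(2^\lambda+1)(T+1)$. Define $f_0(0)=f(0)$, $f_0(t)=2f(t)$ for $1\le t\le T$, and $f_0(t)=2\Lambda$ for $T<t\le2T+1$. Apply Lemma~\ref{lem:count} with $f_1=0$ and $T'=2T_1$. Add $\lambda$ \emph{counter players} of weights $2^i(T+1)$ for $0\le i<\lambda$, and increase $c$ by their total weight. For $|t|\le T_1$, the number of coalitions of weight $c-t$ is now
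\[
F(t)=\sum_{0\le j<2^\lambda}f_0\bigl(t-j(T+1)\bigr).
\]
Thus $F(t)=f_0(t)$ for $t\le T$, and $F(t)\ge2\Lambda$ for $T<t<T_1$. Apply Lemma~\ref{lem:center} with $T'=T_1$ to obtain $U$ and~$L$. For $|t|\le T_1$, the number of subsets of $U$ of weight $L/2-t$ is $F(t)+F(-t)$. This equals $2f(|t|)$ for $|t|\le T$, and it is at least $2\Lambda$ for $T<|t|<T_1$.

The game consists of $U$, the player $p$ of weight $P=L/2+T$, and a player $p'$ of weight $P+1$. Its quota is $q=P+1+L/2$, so $w_N=2q-1$. Let $C\subseteq U$. The coalition $C$ is counted in $g(t)$ if and only if $L/2<w_C+t\le L+T$. The coalition $C\cup\{p'\}$ is counted if and only if $-T\le w_C+t<L/2$. With $\varepsilon=2^{-|U|}$, we get
\[
g(t)=\frac\varepsilon2\,\bigl|\{C\subseteq U: -T\le w_C+t\le L+T\text{ and }w_C\ne L/2-t\}\bigr| .
\]
This proves the claim for $|t|<T_1$. For $t\le-T_1$, all $2^\lambda$ sets of counter players violate $-T\le w_C+t$. For $t\ge T_1$, their complements violate $w_C+t\le L+T$. In both cases $g(t)\le\frac12-\varepsilon\Lambda$.
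\end{proof}

We turn to the weights that successful newcomers will be forced to have. They are built from a Sidon set in the style of Erd\H{o}s and Tur\'an~\cite{et}.

\begin{definition}\label{def:graph}
Fix $\eta=r/b$ and an instance $(\Gamma,k)$ of \SIS. Let
\[
\kappa=2\nu^4,\qquad K=10b\kappa,\qquad W_0=(k+3b)K,\qquad R=(1-\eta)W_0 .
\]
For each vertex $v$, let $a_v=K+2\nu v^2+v$, and let $A$ be the set of these numbers. An integer $d$ is \emph{admissible} if
\begin{itemize}
\item $d=0$ or $d\in A$, or
\item $d=a_u+a_v$ for distinct nonadjacent vertices $u$ and $v$, or
\item $d\ge3K-\kappa$ and $d$ is within distance $\kappa$ of a multiple of $K$.
\end{itemize}
For an enlargement $M$ under rule~\eqref{eq:rule}, the \emph{depth} of $S\subseteq M$ is $d(S)=R-|t(S)|$. We call $S$ \emph{bad} if $d(S)$ is not admissible.
\end{definition}

We record some consequences. The number $a_u+a_v-2K=2\nu(u^2+v^2)+(u+v)$ determines $u+v$ and $u^2+v^2$. Hence $a_u+a_v$ determines the multiset $\{u,v\}$. We call this the \emph{Sidon property}. The same calculation shows that admissibility can be decided in polynomial time. Since $K\le a_v<K+2\nu^3$, every admissible number is within $\kappa$ of a multiple of~$K$. The numbers $R$ and $\eta W_0$ are multiples of~$K$, and $R\ge3K$, so $R$ is admissible. Finally,
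\begin{equation}\label{eq:asym}
R-\eta W_0\ge W_0/b\ge3K\qquad\text{if }\eta<\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[(a)] If $\alpha(\Gamma)\ge k$, there is an enlargement with $m=k+1$ and $W=W_0$ that has no bad subset and in which $k$ players have weights in~$A$.
\item[(b)] Let $M$ be an enlargement with $t(M)=R$ in which no set $M\setminus J$ with $|J|\le2$ is bad. Then the players of weight less than $2K$ have pairwise distinct weights $a_v$, and the corresponding vertices form an independent set. If also $m>k$, then there are more than $k-3b$ such players, and $\alpha(\Gamma)\ge k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the weights $a_v$ of an independent set of size $k$, and one more weight that brings the total to~$W_0$. This last weight is $3bK-\sum_v(a_v-K)$, and $\sum_v(a_v-K)\le\kappa$. Hence the weight of every subset of $M$ is admissible. If $t(S)\ge0$, then $d(S)=w_{M\setminus S}$. If $t(S)<0$, then $d(S)=w_S+(R-\eta W_0)$, and the term in parentheses is either zero or a multiple of $K$ that is at least~$3K$. So no set is bad.

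(b) If $w_J\le3K$, then $d(M\setminus J)=w_J$. Hence each weight below $2K$ is admissible and so lies in~$A$. The sum of the weights of two such players is admissible and lies in $[2K,3K-\kappa)$. By the Sidon property, their vertices are distinct and nonadjacent.

Let $j$ be the number of these players. From $t(M)=R$ we get $W\le W_0$, so $j+2(m-j)\le k+3b$. If $m>k$, this gives $\alpha(\Gamma)\ge j>k-3b$. As $3b$ divides both $\alpha(\Gamma)$ and $k$, we have $\alpha(\Gamma)\ge k$.
\end{proof}

\section{Complexity of Control by Adding Arbitrary Players to a Weighted Voting Game}\label{sec:results}

We begin with the upper bound. The problem limits neither the number nor the weights of the newcomers, so both have to be bounded first.

\begin{theorem}\label{thm:upper}
Let $\PI\in\{\beta,\varphi\}$. Under the fixed-quota rule and under $\theta$-majority for every rational $\theta\in[\frac12,1)$, \Enl{\PI} is in $\NEXP$.
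\end{theorem}

\begin{proof}
Call an integer \emph{short} if its binary length is polynomial in the input length. We show that every yes-instance has a successful enlargement whose total weight is short. This suffices: such an enlargement can be guessed in exponential time, and dynamic programming computes both indices in time polynomial in the total weight~\cite{mm}.

With at most two newcomers of short weight, we can make $p$ pivotal for a coalition of size at most one. For a fixed quota, add a player of weight $q-1$, or nobody if $q=1$. For $\theta$-majority, let $W=\lceil(w_N+2)/(1-\theta)\rceil$. The new quota $q'$ then satisfies $2\le q'\le W$, and we add players of weights $q'-1$ and $W-q'+1$. Afterwards $p$ has Shapley--Shubik index at least $(n+2)^{-2}$ and Penrose--Banzhaf index at least $2^{-n-1}$. We may therefore assume that $\varphi(\G,p)\ge(n+2)^{-2}$ or $\beta(\G,p)\ge2^{-n-1}$, respectively.

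Let $M$ be successful. We claim that $m$ is short, and that there are polynomially many integers $y_1,\dots,y_j$ such that every new weight is a linear combination of them with short integer coefficients.

For $\varphi$, Lemma~\ref{lem:bounds} shows that $m\le(n+2)^2w_p$ and that at most $(n+2)^2$ new weights are $w_p$ or more. Take these weights and the number~$1$ as the~$y_i$.

For $\beta$, we have $\beta(\G_{\cup M},p)\le w_p\max_y\Pr_{1/2}[w_S=y]$. So some value of $w_S$ has probability at least $\pi=2^{-n-1}/w_p$, and $m\le\pi^{-2}$ by Lemma~\ref{lem:bounds}(c). Following an argument of Tao and Vu~\cite{tv}, let $y_1,\dots,y_j$ be the weights of an inclusion-maximal set of newcomers whose subset sums are pairwise distinct. Conditioning on the other newcomers gives $\pi\le2^{-j}$, so $j$ is polynomial. By maximality, every new weight is a combination of the $y_i$ with coefficients in $\{-1,0,1\}$. This proves the claim.

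Now keep the coefficients, and regard the $y_i$ and the new quota $q'$ as integer unknowns. Require that every new weight be at least~$1$, that $q'$ obey the quota rule, and that $p$ remain pivotal for every coalition for which it is pivotal in $\G_{\cup M}$. This is a solvable system of linear inequalities with polynomially many unknowns and short integer coefficients. If a system of linear inequalities in $d$ unknowns has integer entries of absolute value at most $X$ and has an integer solution, then it has one with entries of absolute value at most $((d+1)X)^{O(d)}$, regardless of the number of inequalities~\cite{gs}, \cite[Chapter~17]{schrijver}. Such a solution is an enlargement with $m$ players and short total weight. It gives $p$ at least as much power as $M$ does.
\end{proof}

\begin{theorem}\label{thm:one}
Consider the Penrose--Banzhaf index under the fixed-quota rule or under $\frac12$-majority. If some enlargement is successful, then some enlargement by a single player is successful. Under both rules, \Enl{\beta} is $\NP^{\PP}$-complete.
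\end{theorem}

\begin{proof}
Let $M$ be successful. For a fixed quota, \eqref{eq:avg} yields some $t$ with $0<t<q$ and $g(t)>g(0)$. One newcomer of weight $t$ gives $p$ the index $(g(0)+g(t))/2>g(0)$.

For $\frac12$-majority, the position of $S$ is $q-\lceil(w_N+w_{M\setminus S}-w_S)/2\rceil$. Thus the mean of $g(t(S))$ and $g(t(M\setminus S))$ is the index of $p$ after adding one player of weight $j=|w_{M\setminus S}-w_S|$, or nobody if $j=0$. By~\eqref{eq:avg}, one of these single players is successful. Its weight is at most $w_N$, since otherwise $p$ would never be pivotal.

Under both rules, we can thus guess one weight of polynomial length and compute the two indices with a $\#\mathrm P$ oracle. Since $\mathrm P^{\#\mathrm P}=\mathrm P^{\PP}$, the problem is in $\NP^{\PP}$.

For hardness, let $\psi(y,z)$ be an instance of \textsc{E-MajSAT}. Number the assignments to $y$ by $1,\dots,T$, and let $\Lambda$ be the number of assignments to~$z$. Let $f(0)=\Lambda/2$. For $t\ge1$, let $f(t)$ be the number of assignments to $z$ that falsify $\psi$ under the $t$-th assignment to~$y$. Take the game from Lemma~\ref{lem:profile}. If $\psi$ is a no-instance, then $g(t)\le g(0)$ for all integers $t$, so no enlargement is successful. Otherwise $g(t)=g(-t)>g(0)$ for some $t\ge1$. Then one newcomer succeeds, with weight $t$ under a fixed quota and with weight $2t$ under $\frac12$-majority.
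\end{proof}

Under qualified majority, the positions of complementary sets are no longer symmetric about a point that is independent of the enlargement, and the averaging argument fails.

\begin{theorem}\label{thm:pbi}
Under $\theta$-majority for every rational $\theta\in(\frac12,1)$, \Enl{\beta} is $\NEXP$-complete.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, only hardness remains. We have $0<\eta<\frac12$ and work with rule~\eqref{eq:rule}. Let $(\Gamma,k)$ be an instance of \SIS, with the notation of Definition~\ref{def:graph}. Let $\mu=2bR+1$ and $\Lambda=2^{64}\mu^2$. For integers $d$, define
\[
h(d)=\begin{cases}
1-k&\text{if }d=0,\\
1&\text{if }d\in A,\\
-\Lambda&\text{if $d$ is not admissible},\\
0&\text{otherwise}.
\end{cases}
\]
Apply Lemma~\ref{lem:profile} with $T=R$, the function $f(t)=1-h(R-t)$, and the bound $\Lambda+1$. We obtain a game with some total weight $Z>R$ and quota $q_0$. Since $h(R)=0$, the profile $g^0$ of $p$ in it satisfies
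\begin{equation}\label{eq:g0}
g^0(t)-g^0(0)\le\varepsilon\,h(R-|t|)\quad\text{for all $t$, with equality if }|t|\le R .
\end{equation}
Moreover, $g^0(t)=0$ for $|t|>Z$. Hence $\varepsilon\Lambda\le g^0(0)$, and so $g^0(t)\le(1+1/\Lambda)g^0(0)$ for all~$t$.

Let $E=64(6Z+1)^3$ and $\Omega=10b^2E$. We obtain $\G$ by adding two players of weights $\Omega_1=\eta\Omega+1-q_0$ and $\Omega_2=\Omega-Z-\Omega_1$, and setting $q=q_0+\Omega_1$. Then $w_N=\Omega$ and $q=\eta\Omega+1$, so $\G$ is $\eta$-balanced. The construction takes polynomial time. The profile of $p$ in $\G$ is
\[
g(t)=\tfrac14\bigl(g^0(t-\Omega_1)+g^0(t)+g^0(t+\Omega_2-\Omega_1)+g^0(t+\Omega_2)\bigr).
\]
The four terms vanish outside the intervals of radius $3Z$ around the respective points $\gamma\Omega$ with
\[
\gamma\in\{\eta,\ 0,\ -(1-2\eta),\ -(1-\eta)\}.
\]
These points are at least $\Omega/b$ apart, so the intervals are disjoint. Let $\mathcal J$ be their union. Then $g$ vanishes outside $\mathcal J$, and $g(t)\le(1+1/\Lambda)g(0)$ for all~$t$. Also, $g(t)=g^0(t)/4$ for $|t|\le2E$.

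We show that $\alpha(\Gamma)\ge k$ if and only if $(\G,p)$ has a successful enlargement.

\onlyif Take $M$ from Lemma~\ref{lem:graph}(a). No subset is bad, and at least $k$ subsets have their depth in~$A$. By~\eqref{eq:asym}, only $M$ itself has depth~$0$. Hence $\sum_Sh(d(S))\ge k+(1-k)>0$. By~\eqref{eq:avg} and~\eqref{eq:g0}, $M$ is successful.

\ifpart Let $M$ be successful. We determine its structure in three steps.

\step{Step 1: All positions have absolute value at most $2E$.}
By~\eqref{eq:avg} and the bounds on $g$, we have $\Pr_{1/2}[t(S)\notin\mathcal J]<1/\Lambda\le2^{-64}$. In particular, $\Pr_{1/2}[t(S)\in\mathcal J]>\frac12$. Call a newcomer \emph{heavy} if its weight exceeds~$6Z$. Lemma~\ref{lem:bounds}(c) with $y=6Z$ shows that fewer than $64$ newcomers are heavy. With $y=0$, it shows that $m<64(6Z+1)^2$. So the newcomers that are not heavy have total weight at most~$E$.

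The event that $S$ contains no heavy newcomer has probability greater than $2^{-64}$. The same holds for the event that $S$ contains all of them. Each event therefore includes a set with position in~$\mathcal J$. It follows that $-\eta W$ is within $2E$ of $\gamma\Omega$, and $(1-\eta)W$ is within $2E$ of $\gamma'\Omega$, for some $\gamma$ and $\gamma'$ from the above list. Thus
\[
|(1-\eta)\gamma+\eta\gamma'|\le2E/\Omega<1/b^2 .
\]
The left-hand side is a multiple of $1/b^2$, so it is zero. Since $W>0$, we have $\gamma'\in\{0,\eta\}$. Suppose that $\gamma'=\eta$. Then $\gamma=-\eta^2/(1-\eta)$ must equal $-(1-\eta)$ or $-(1-2\eta)$. The first case gives $\eta=\frac12$. The second gives $\eta^2-3\eta+1=0$, which has no rational solution. So $\gamma'=0$ and $t(M)\le2E$, and the claim follows from~\eqref{eq:top}. By~\eqref{eq:avg} and~\eqref{eq:g0}, we conclude that
\begin{equation}\label{eq:pos}
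\sum_{S\subseteq M}h(d(S))>0 .
\end{equation}

\step{Step 2: No subset of $M$ is bad.}
We have $t(S)+t(M\setminus S)\ge(1-2\eta)W\ge W/b$. If $W>2bR$, then every complementary pair contains a set of negative depth, contradicting~\eqref{eq:pos}. Hence $m+1\le W+1\le\mu$.

Call $S$ \emph{rewarded} if $d(S)\in A$. Suppose that $S$ is rewarded, that $t(S)>0$, and that $S$ misses two newcomers, of weights $y$ and~$z$. Let $d=d(S)$. Adding one or both of them to $S$ gives the depths $d-y$, $d-z$, and $d-y-z$. If all three were admissible, the first two would lie in $A$ and the third in $A\cup\{0\}$. But
\[
(d-y)+(d-z)=d+(d-y-z).
\]
If $d-y-z=0$, this contradicts $d<2K$. Otherwise it contradicts the Sidon property. So $S$ differs from a bad set in at most two players. The same holds if $t(S)<0$ and $|S|\ge2$, by removing two players instead.

At most $2\mu$ sets contain at most one player or miss at most one player. Hence, if there are $j$ bad sets, there are at most $2\mu+\mu^2j$ rewarded sets. For $j\ge1$ this is less than $\Lambda j$, contradicting~\eqref{eq:pos}.

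\step{Step 3: $M$ encodes an independent set of size $k$.}
By~\eqref{eq:pos}, some set is rewarded. By~\eqref{eq:top}, $M$ has the least depth of all sets, so $d(M)\in A\cup\{0\}$. Suppose that $d(M)=a_v$. Let $\tau=\eta/(1-\eta)=r/(b-r)$, so $1/b\le\tau\le1-1/b$. Then $|t(\emptyset)|=\lfloor\eta W\rfloor$ is within $2$ of $\tau(R-a_v)=\eta W_0-\tau a_v$. The distance of $d(\emptyset)$ from the multiples of $K$ is therefore at least $K/b-\kappa-2>\kappa$. So $\emptyset$ is bad, contradicting Step~2.

Thus $t(M)=R$ and $W\le W_0$. By~\eqref{eq:asym}, every rewarded set has positive position. By the argument in Step~2, it then misses exactly one player, and the weight of this player lies in~$A$. Since $h(d(M))=1-k$, inequality~\eqref{eq:pos} shows that there are at least $k$ such players. Lemma~\ref{lem:graph}(b) gives $\alpha(\Gamma)\ge k$.
\end{proof}

For the Shapley--Shubik index, the integration over $x$ lets the old game detect the \emph{number} of newcomers. This makes the problem hard under all our quota rules.

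\begin{theorem}\label{thm:ssi}
Under the fixed-quota rule and under $\theta$-majority for every rational $\theta\in[\frac12,1)$, \Enl{\varphi} is $\NEXP$-complete.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, only hardness remains. We have $0\le\eta\le\frac12$ and work with rule~\eqref{eq:rule}. Let $(\Gamma,k)$ be an instance of \SIS, with the notation of Definition~\ref{def:graph}. The game $\G$ consists of $p$, a set $U$ of \emph{small players} that encodes the instance, and a constant number $H$ of \emph{big players}. In the coalitions that matter, exactly $\ell$ big players are present.

\step{The constants.}
Write $\chi(x)=x^\ell(1-x)^{H-\ell}$. If $\eta\in\{0,\frac12\}$, let $H=6$ and $\ell=3$. Otherwise let $H$ be a multiple of $b$, let $\ell=\eta H$, and put
\[
n_{\rm out}=\binom{H-\ell}{\ell-1},\qquad n_{\rm edge}=(\ell-1)\binom{H-\ell}{\ell-2}-1,\qquad\zeta=H^{-1/2}.
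\]
In this case we choose $H$, depending only on $\eta$, so large that $\ell\ge3$, $\eta+2\zeta<1$, and
\begin{equation}\label{eq:H}
n_{\rm out}+2\le\frac1{H+2}\binom H\ell,\qquad\quad
\zeta\,n_{\rm edge}\int_{\eta+2\zeta}^1\chi(x)\,dx\ge(n_{\rm out}+1)\int_0^1\chi(x)\,dx .
\end{equation}
This is possible. First, $n_{\rm out}/\binom H\ell\le\binom{H-\ell+1}{\ell}/\binom H\ell\le(1-\eta)^{\ell-1}$, which is exponentially small in~$H$. Second, $n_{\rm edge}/(n_{\rm out}+1)$ grows linearly in~$H$, while the ratio of the two integrals tends to a positive constant. Indeed, $\chi$ is proportional to the density of the $(\ell+1)$-st smallest of $H+1$ uniform points in $[0,1]$, and under this density $\sqrt H(x-\eta)$ is asymptotically normal with mean $0$ and variance $\eta(1-\eta)$.

\step{The small players.}
For an integer $s$ to be fixed below, let
\[
c_0=k+\ell+s+2,\qquad c_1=H-\ell+s+2,\qquad\Lambda=2(2R+H+2s+4)^2 .
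\]
Define $f_0$ and $f_1$ on $\{0,\dots,R\}$ as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
&$f_0(t)$&$f_1(t)$\\
\midrule
$t=0$&$c_1$&$c_1$\\
$0<t<R$ and $R-t$ is admissible&$2c_1$&$2c_1$\\
$0<t<R$ and $R-t$ is not admissible&$2c_1+\Lambda$&$2c_1+\Lambda$\\
$t=R$&$2c_1+c_0$&$c_1$\\
\bottomrule
\end{tabular}
\end{center}
Circuits for these functions can be built in time polynomial in the input length and in $\log s$. Hence we can choose $s$ polynomial in the input length such that Lemma~\ref{lem:count} applies and
\begin{equation}\label{eq:s}
4^s\ge4(H+1)\,c_1\,\bigl(4(R+s+H)\bigr)^{H+1}.
\end{equation}
Lemmas~\ref{lem:count} and~\ref{lem:center}, both with $T'=R$, give a set $U$ of $2s+3$ players with even total weight~$L$. For $|t|\le R$ and a random $C\subseteq U$, we obtain
\begin{equation}\label{eq:hole}
\Pr\nolimits_x[w_C=L/2-t]=\bigl(x(1-x)\bigr)^{s+1}\bigl(2c_1-e_x(t)\bigr),
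\end{equation}
where
\[
e_x(t)=\begin{cases}
c_1x-c_0(1-x)&\text{if }t=R,\\
c_1(1-x)-c_0x&\text{if }t=-R,\\
-\Lambda&\text{if $R-|t|$ is not admissible},\\
0&\text{otherwise}.
\end{cases}
\]

\step{The big players, the player $p$, and the quota.}
Let $\delta=L/2+R+1$. Big player $i$ has weight $B+o_i$, where the \emph{offsets} $o_i$ are defined next and $B$ is chosen last. For a set $I$ of big players, write $o(I)=\sum_{i\in I}o_i$. We will single out two $\ell$-element sets $I^-$ and $I^+$ of big players and put
\[
w_p=P=o(I^+)-o(I^-)-1,\qquad q=\ell B+o(I^+)+L/2 .
\]
An $\ell$-element set $I$ of big players is \emph{inner} if $o(I^-)+\delta\le o(I)\le o(I^+)-\delta$.

If $\eta\in\{0,\frac12\}$, the three players of $I^-$ have offset $0$, and the three players of $I^+$ have offset~$\delta$. The other $18$ triples are inner, and $w_N=2q-1$.

If $0<\eta<\frac12$, we use integers $D'\ge D\ge4H^2\delta$ and three groups:
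\begin{itemize}
\item one \emph{high} player with offset $D'$;
\item $\ell-1$ \emph{low} players, one with offset $-D+\delta$ and the others with offset $-D$;
\item $H-\ell$ \emph{ordinary} players, $\ell-2$ with offset $\delta$, one with offset $-\delta$, and the others with offset~$0$.
\end{itemize}
Let $I^-$ consist of the low players and the ordinary player with offset~$-\delta$. Let $I^+$ consist of the high player, the low player with offset $-D+\delta$, and the ordinary players with offset~$\delta$. Thus $o(I^+)=D'-D+(\ell-1)\delta$. Every other $\ell$-element set $I$ has $o(I)\ge o(I^-)+\delta$ and is of one of three kinds.
\begin{itemize}
\item The $n_{\rm out}$ \emph{outer} sets contain the high player and no low player. They satisfy $o(I)\ge o(I^+)+D-H\delta$.
\item The $n_{\rm edge}$ \emph{edge} sets contain the high player and exactly one low player. They are inner and satisfy $o(I)\ge o(I^+)-H\delta$.
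\item The remaining sets omit the high player or contain at least two low players. They are inner.
\end{itemize}
We choose $D$ and $D'$ to make the game $\eta$-balanced. Since $\ell=\eta H$, we have
\[
q-\eta w_N=(1-2\eta)D'-(1-\eta)D+c^*,
\]
where $c^*$ is a multiple of $1/b$ that does not depend on $B$, $D$, or~$D'$. So we need $(b-2r)D'-(b-r)D=b(1-c^*)$. The numbers $b-2r$ and $b-r$ are coprime, so an integer solution exists. Adding $b-r$ to $D'$ and $b-2r$ to $D$ preserves the equation. Hence we can compute a solution with $D'\ge D\ge4H^2\delta$ in polynomial time.

For every $\eta$, finally let $W_1=(H+2)P^2$ and $B=W_1+P+L+\sum_i|o_i|+1$. This completes the polynomial-time construction of the $\eta$-balanced game~$\G$. Every big player is heavier than $p$, and $W_1\ge P>R$. Some inner set has offset exactly $o(I^+)-\delta$. The number $n_{\rm in}$ of inner sets satisfies $n_{\rm in}\ge\frac{H+1}{H+2}\binom H\ell$, by~\eqref{eq:H} or because $18\ge\frac78\cdot20$.

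\step{The profile.}
Let $|t|\le W_1$. By the choice of $B$, only coalitions with exactly $\ell$ big players are counted in $g_x(t)$. Each $\ell$-element set $I$ of big players has probability $\chi(x)$. For $C\subseteq U$, the coalition $I\cup C$ is counted if and only if
\begin{equation}\label{eq:window}
o(I^-)<o(I)+(w_C+t-L/2)<o(I^+).
\end{equation}
For given $C$ and $t$, at most one of $I^-$ and $I^+$ satisfies~\eqref{eq:window}. No outer set satisfies it if $t\ge-D/2$. If $|t|\le R$, then $|w_C+t-L/2|<\delta$. In that case all inner sets satisfy~\eqref{eq:window}, and exactly one of $I^-$ and $I^+$ does, unless $w_C=L/2-t$. With $\rho(x)=\chi(x)(x(1-x))^{s+1}$, equation~\eqref{eq:hole} gives
\begin{align}
g_x(0)&=(n_{\rm in}+1)\chi(x)-2c_1\rho(x)\ \ge\ n_{\rm in}\chi(x),\label{eq:base}\\
g_x(t)-g_x(0)&=\rho(x)e_x(t)\qquad\text{for }|t|\le R.\label{eq:dev}
\end{align}
Since $\int_0^1\chi(x)\,dx=1/\bigl((H+1)\binom H\ell\bigr)$, it follows that
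\begin{equation}\label{eq:large}
\varphi(\G,p)\ge\frac1{H+2}.
\end{equation}

Call $\varphi(\G_{\cup M},p)-\varphi(\G,p)$ the \emph{gain} of~$M$. If $t(M)\le R$, then by~\eqref{eq:avg} and~\eqref{eq:dev} the gain is $\sum_{S\subseteq M}\Phi(S)$, where
\[
\Phi(S)=\int_0^1x^{|S|}(1-x)^{m-|S|}\rho(x)\,e_x(t(S))\,dx .
\]
This term is negative if $S$ is bad. It is zero if $S$ is not bad and $|t(S)|<R$.

Suppose that $t(M)=R$, so that $W\le W_0$. Only $M$ has position~$R$. Let $J_m=\int_0^1x^m\rho(x)\,dx$ and $m^*=m+H+2s+4$. Under the beta density $x^m\rho(x)/J_m$, the mean of $x$ is $(m+\ell+s+2)/m^*$ and the mean of $1-x$ is $c_1/m^*$. Therefore
\begin{equation}\label{eq:reward}
\Phi(M)=c_1J_m\,\frac{m-k}{m^*}.
\end{equation}
By~\eqref{eq:asym}, position $-R$ occurs only if $\eta=\frac12$, and by~\eqref{eq:top} it can then occur only for the empty set. In that case $\rho(x)=\rho(1-x)$, so $\Phi(\emptyset)=\Phi(M)$.

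We show that $\alpha(\Gamma)\ge k$ if and only if $(\G,p)$ has a successful enlargement.

\onlyif The enlargement from Lemma~\ref{lem:graph}(a) has $t(M)=R$, $m=k+1$, and no bad subset. By~\eqref{eq:reward}, its gain is positive.

\ifpart Let $M$ be successful. We distinguish four cases, each under the assumption that the earlier ones do not apply. The first three lead to a contradiction.

\step{Case 1: $W>W_1$.}
If some newcomer has weight at least $P$, then $\varphi(\G_{\cup M},p)\le1/(H+2)$ by Lemma~\ref{lem:bounds}(a). Otherwise $m>(H+2)P$, and Lemma~\ref{lem:bounds}(b) gives the same bound. By~\eqref{eq:large}, $M$ is not successful.

\smallskip
From now on all positions have absolute value at most $W_1$, so~\eqref{eq:window} applies.

\step{Case 2: $0<\eta<\frac12$ and $W>D/2$.}
If $t\ge(H+1)\delta$, no edge set satisfies~\eqref{eq:window}. With~\eqref{eq:base}, this gives
\[
\Ex_x\,g_x(t(S))-g_x(0)\le\chi(x)\Bigl(n_{\rm out}+1-n_{\rm edge}\Pr\nolimits_x[t(S)\ge(H+1)\delta]\Bigr).
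\]
Let $x\ge\eta+2\zeta$. The mean of $w_{M\setminus S}$ is then at most $(1-\eta-2\zeta)W$. By Markov's inequality, $w_{M\setminus S}\le(1-\eta-\zeta)W$ holds with probability at least~$\zeta$. In that event, $t(S)\ge\zeta W>\zeta D/2\ge(H+1)\delta$. Integrating over $x$ and using~\eqref{eq:H} shows that the gain is not positive.

\step{Case 3: $t(M)>R$.}
Now no outer set satisfies~\eqref{eq:window} at any position that occurs. If $t>R$, then~\eqref{eq:window} also fails for $C=U$ and an inner set with offset $o(I^+)-\delta$. Hence
\[
\Ex_x\,g_x(t(S))\le(n_{\rm in}+1)\chi(x)-\chi(x)\,x^{2s+3}\Pr\nolimits_x[t(S)>R].
\]
By~\eqref{eq:base} and $\rho(x)\le4^{-s-1}$, the gain is at most
\[
c_14^{-s}-\int_0^1x^{\ell+2s+3}(1-x)^{H-\ell}\Pr\nolimits_x[t(S)>R]\,dx .
\]
Markov's inequality and~\eqref{eq:top} give
\[
\Pr\nolimits_x[t(S)\le R]=\Pr\nolimits_x[w_{M\setminus S}\ge t(M)-R]\le\frac{2(1-x)\,t(M)}{t(M)-R}\le2(R+1)(1-x).
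\]
Let $y=1/(4(R+s+H))$. For $x\ge1-y$, both $\Pr_x[t(S)>R]$ and $x^{\ell+2s+3}$ are at least~$\frac12$. So the integral is at least $y^{H+1}/(4(H+1))$. By~\eqref{eq:s}, the gain is not positive.

\step{Case 4: $t(M)\le R$.}
Some $\Phi(S)$ is positive. Hence $t(M)=R$ and, by~\eqref{eq:reward}, $m>k$. The positive terms sum to at most $2\Phi(M)\le2c_1J_m$. Suppose that some set $M\setminus J$ with $|J|\le2$ is bad. By Jensen's inequality and $m\le W\le2R$,
\[
\Phi(M\setminus J)\le-\Lambda\int_0^1x^m(1-x)^2\rho(x)\,dx\le-\Lambda J_m\Bigl(\frac{c_1}{m^*}\Bigr)^2\le-2c_1J_m ,
\]
so the gain would not be positive. Thus no such set is bad, and Lemma~\ref{lem:graph}(b) gives $\alpha(\Gamma)\ge k$.
\end{proof}

\begin{corollary}\label{cor}
Fix an index and a quota rule covered by Theorem~\ref{thm:pbi} or Theorem~\ref{thm:ssi}.
\begin{enumerate}
\item[(a)] The enlargement problem is neither in $\NP$ nor in $\coNP$. For some $c>0$, no deterministic algorithm solves it in time $O(2^{n^c})$, where $n$ is the input length.
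\item[(b)] For every $j\ge1$, there is a yes-instance of length polynomial in $j$ in which every successful enlargement contains at least $2^j$ players of pairwise distinct weights.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Membership in $\NP$ would give $\NP=\NEXP$. So would membership in $\coNP$, since it implies $\NP\subseteq\coNP$ and hence $\NP=\coNP$. The nondeterministic time hierarchy theorem excludes this. The time bound follows from the deterministic time hierarchy theorem, as the problem is hard for exponential time.

(b) Apply the reduction to the graph without edges, with $\nu=k=3b\cdot2^{j+1}$. This gives a yes-instance of length polynomial in~$j$. Both proofs show that every successful enlargement contains more than $k-3b\ge2^j$ players with distinct weights in~$A$.
\end{proof}

\section{Conclusions}

We have classified the problem of whether a player in a WVG can gain power from any enlargement with integer weights, under a fixed quota and under every rational majority threshold in $[\frac12,1)$. For the Penrose--Banzhaf index with a fixed quota or simple majority, it is enough to examine single newcomers, and the problem is $\NP^{\PP}$-complete. In all other cases it is $\NEXP$-complete, and examining polynomially many newcomers is provably not enough.

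These are worst-case results about exact comparisons. The reductions use exponentially large weights, and the resulting gains are at most exponentially small. It would be useful to know the complexity when the gain must exceed a prescribed margin. The reductions also rely on the new weights being integers, and we leave rational weights open. Further open cases are the normalized Penrose--Banzhaf index, and the goal of exactly maintaining a player's power by a nonempty enlargement, whose list version was settled in~\cite{kr24}.

\end{document}
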